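# Hashing Is Universal for Mergeable Private Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A private sketch is meant to be built once, merged across machines and reused for many learning tasks. The RACE sketch of Coleman and Shrivastava does this with noisy hash counters, but its guarantees cover only locality-sensitive hash (LSH) kernels. We show that this restriction is inherent. Every private sketch that adds data-independent noise to a sum of features can be simulated in total variation from a two-column RACE sketch with polynomially more records. This holds for all features, noise distributions and downstream tasks.

For every kernel and sample size, we determine the best error of such sketches up to the square root of a logarithm. It is a penalized distance from the LSH kernels, and for the hinge loss it decays only as $1/\log N$. Sketches that are merged with public randomness and privatized afterwards can be exponentially stronger. We characterize them as well, by the length of the hashes needed to evaluate the kernel. Finally, we prove unconditionally that privacy can increase the memory needed to sketch a kernel sum exponentially.

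## 1 Introduction

Sensitive data usually arrives in streams and is spread over many machines. It is therefore attractive to compress it into a mergeable summary, make the summary differentially private, and do all later analysis on the summary alone.

Coleman and Shrivastava [1] proposed RACE for this purpose. It counts the records in the buckets of several hash functions and adds Laplace noise. The counts estimate any kernel sum whose kernel is a collision probability, and the authors argue that such kernels suffice for most of machine learning.

Other sketches replace the hashes by Fourier or polynomial features [2, 3, 4], or decode by nonlinear optimization [5, 6]. This raises a basic question. Can better features, noise or decoders do something that hashing cannot?

**Our Contribution:** Up to polynomial factors, they cannot. We distinguish sketches by when the noise enters.

1. *Noise-first* sketches include every noisy sum of features. Each can be simulated from a RACE sketch, for all tasks at once (Theorem 2).
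2. The best noise-first error for a kernel is determined by its distance from the LSH kernels. RACE counters with suitable noise and a linear decoder nearly attain it (Theorem 3).
3. *Noise-last* sketches compress the records with public randomness and then run an arbitrary private algorithm. They are efficient in size and records exactly when the kernel can be estimated from short hashes of its two arguments (Theorem 4).
4. Some kernels have both a small non-private sketch and a small private release, yet private streaming needs exponentially more memory or records. This holds even with hidden randomness (Theorem 5).

Two ideas drive the first three results. Privacy bounds a likelihood ratio, and this ratio can serve as a hash. A minimax argument then replaces any accurate decoder by a linear one.

## 2 Background

Records lie in a finite set $\mathcal X$ with $|\mathcal X|\ge2$, and queries lie in a finite set $\mathcal Q$. For $d$-dimensional data at fixed precision, $\log|\mathcal X|=O(d)$. A *kernel* is any function $k:\mathcal X\times\mathcal Q\to[0,1]$, so bounded losses are included. For $\mathcal D=(x_1,\dots,x_N)$, put
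$$f_{\mathcal D}(q)=\frac1N\sum_{i=1}^N k(x_i,q).$$

A release has *error* $\alpha$ if its answers satisfy $\mathbb E(\hat f(q)-f_{\mathcal D}(q))^2\le\alpha^2$ for every $\mathcal D$ and $q$. We may assume $\hat f(q)\in[0,1]$. We write $g(P)=\mathbb E_{x\sim P}\,g(x)$. Throughout, $0<\epsilon<1$, $\epsilon N\ge1$, and all probability spaces are standard Borel.

### 2.1 Differential Privacy

**Definition 1. Differential Privacy** [7]. Two distributions are $(\epsilon,\delta)$-*close* if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-private if replacing one record gives $(\epsilon,\delta)$-close outputs. When $\delta=0$ we say $\epsilon$-private.

### 2.2 Related Work

Wagner, Naamad and Mishra [2] extend RACE to bounded sparse features. Later work covers more kernels or runs faster [3, 4]. These papers give sufficient conditions for a sketch to exist. We give necessary and sufficient ones.

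The closest result to Theorem 3 is by Edmonds, Nikolov and Ullman [8]. They use factorization norms to characterize mechanisms that add data-independent noise directly to the answers, and non-interactive local protocols. We allow central noise in an arbitrary state space, followed by an arbitrary decoder. For Gaussian noise, Donoho [9] showed that affine estimators of linear functionals are nearly minimax. Polyanskiy and Wu [10] develop related duality arguments. Cheu and Ullman [11] use hybrid arguments over private states to prove lower bounds.

Feldman and Xiao [12] characterize pure private learning by one-way communication. Theorem 4 is an analogue for mergeable sketches and simultaneous communication. Turning a bounded likelihood ratio into one bit is an idea of Bassily and Smith [13] for local protocols. Table 1 compares the closest results, including two on memory.

| Work | Setting | Conclusion |
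|---|---|---|
| [8] | Noise added to the answers | Factorization norm determines the error |
| This work | Any noise-first sketch and decoder | RACE simulates it, and LSH distance determines the error |
| [12] | Pure private learning | Equivalent to one-way communication |
| This work | Noise-last sketches | Equivalent to hashing both arguments |
| [14] | Efficient algorithms, cryptographic assumption | Privacy costs memory |
| [15] | User-level privacy | Privacy costs memory, unconditionally |
| This work | Record-level pure privacy | Exponential memory gap, unconditionally |

*Table 1: Earlier characterizations and separations, and their counterparts here.*

### 2.3 Locality-Sensitive Hashing

**LSH Kernels:** A binary asymmetric hash family is a distribution on pairs $h:\mathcal X\to\{\pm1\}$, $h'\colon\mathcal Q\to\{\pm1\}$. Its correlation $\mathbb E[h(x)h'(q)]$ is twice the collision probability minus one.

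**Definition 2. LSH Distance.** For $t>0$, let
$$\mathcal E_k(t)=\min\Big\{\max_{x,q}\big|k(x,q)-c(q)-\Gamma\,\mathbb E[h(x)h'(q)]\big|+\frac{\Gamma}{t}\Big\}.$$
The minimum is over binary asymmetric hash families, offsets $c:\mathcal Q\to\mathbb R$ and scales $\Gamma\ge0$.

The scale is equivalent to the factorization norm by the following form of Grothendieck's inequality. Its relevance to asymmetric LSH was observed in [16].

**Theorem 1. Krivine Rounding** [17]. For finitely many vectors $u_x,v_q$ of norm at most 1 in a Hilbert space, some binary asymmetric hash family satisfies $\langle u_x,v_q\rangle=K\,\mathbb E[h(x)h'(q)]$ for all $x,q$. Here $K=\pi/(2\ln(1+\sqrt2))<2$.

**Longer Hashes:** Instead of testing two hashes for equality, one may look them up in a table.

**Definition 3. Hash Length.** Let $b_k(\alpha)$ be the least $b\ge1$ for which there are jointly random maps $h:\mathcal X\to\{0,1\}^b$, $h':\mathcal Q\to\{0,1\}^b$ and a $[0,1]$-valued table $G$ with
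$$\mathbb E\big(G(h(x),h'(q))-k(x,q)\big)^2\le\alpha^2\quad\text{for all }x,q.$$
This is the public-coin simultaneous communication complexity of estimating $k$.

### 2.4 RACE Sketch

We need only two columns. Draw independent hashes $h_1,\dots,h_R$. Row $j$ counts the records with $h_j(x)=1$ and those with $h_j(x)=-1$. Adding independent $\mathrm{Lap}(2R/\epsilon)$ noise to every counter gives $\epsilon$-privacy.

On $n$ records, let $y_j$ be the difference of the two counters in row $j$, divided by $n$. Then $y_j$ is the empirical mean of $h_j$, plus centered noise of standard deviation $4R/(\epsilon n)$.

## 3 Private Sketches Reduce to Hashing

**Definition 4. Noise-First Sketch.** The sketch starts from a random, data-independent state that contains its seeds and noise. Each record is inserted by an update rule, which may use fresh randomness. Let $\mathcal S(x_1,\dots,x_n)$ be the law of the resulting state. We require that:

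- this law does not depend on the order of the records;
- $\mathcal S(x)$ and $\mathcal S(x')$ are $(\epsilon,\delta)$-close for all $x,x'$.

Such a sketch is $(\epsilon,\delta)$-private, since a changed record can be inserted first. We write $\mathcal S(P^N)$ for its law on $N$ independent records from $P$.

Consider any private release $\big(r,\;Z+\sum_i\phi_r(x_i)\big)$, with a seed $r$, features $\phi_r$ in an abelian group, and data-independent noise $Z$. It is noise-first: subtract $N-1$ fixed records to verify the second condition. The dimension of the features is unrestricted. This covers RACE and the noisy feature sums of [2, 5, 6].

### 3.1 Simulation

Fix a record $x_0$ and put $\mu=\mathcal S(x_0)$. Clip the likelihood ratio of $\mathcal S(x)$ with respect to $\mu$ to the interval $[e^{-\epsilon},e^\epsilon]$. Write the clipped ratio as $1+2\epsilon A_x$, so that $|A_x|\le1$.

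> **Algorithm 1: Hash family of a sketch**
> 1. Draw a state $s\sim\mu$ and a uniform $u\in[-1,1]$.
> 2. Return $h(x)=\operatorname{sign}(A_x(s)-u)$.

> **Algorithm 2: Synthetic distribution from RACE**
> 1. Read $y_1,\dots,y_R$ from a RACE sketch whose hashes come from Algorithm 1.
> 2. Return a distribution $\hat P$ on $\mathcal X$ that minimizes $\sum_j|h_j(\hat P)-y_j|$.

**Theorem 2. RACE Is Universal.** Let $\mathcal S$ be an $(\epsilon,\delta)$-private noise-first sketch and let $0<\eta<1$. There are
$$R=O\Big(\frac{\epsilon^2N^2\log|\mathcal X|}{\eta^2}\Big),\qquad n=O\Big(\frac{\epsilon^2N^3\log|\mathcal X|}{\eta^3}\Big)$$
with the following property. For every distribution $P$, apply Algorithm 2 to the $\epsilon$-private RACE sketch with $R$ rows on $n$ independent records from $P$. Then
$$\mathbb E\,\mathrm{TV}\big(\mathcal S(\hat P^N),\mathcal S(P^N)\big)\le\eta+2N\delta.$$

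Thus one can run the original sketch and its decoder on synthetic records from $\hat P$. The success probability of every statistical task changes by at most $\eta+2N\delta$.

### 3.2 Utility

For kernel sums we obtain a much sharper statement.

**Theorem 3. Optimal Error.** Let $k$ be any kernel.

(a) If an $(\epsilon,\delta)$-private noise-first sketch has error $\alpha$ on $N$ records, with any decoder, then
$$\mathcal E_k(\epsilon N)\le6\alpha+2N\delta.$$

(b) Two-column RACE counters with additive, data-independent noise and a linear decoder attain each of the following errors:

- $O\big(\sqrt{\log(1/\delta)}\big)\,\mathcal E_k(\epsilon N)$ with $(\epsilon,\delta)$-privacy, for $0<\delta\le1/2$;
- $O\big(\sqrt{\log|\mathcal X|}\big)\,\mathcal E_k(\epsilon N)$ with $\epsilon$-privacy;
- $6\,\mathcal E_k(\sqrt{\epsilon N})$ with $\epsilon$-privacy and the usual Laplace noise.

Part (a) and the last bound do not depend on $|\mathcal X|$. So ordinary RACE matches any $\epsilon$-private noise-first sketch within a constant factor, using $\lceil\epsilon N^2\rceil$ records in place of $N$.

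### 3.3 Merging Before the Noise

One can also merge non-private summaries and privatize only the result. Each summary of a single record is then a hash, which motivates the next definition.

**Definition 5. Noise-Last Sketch.** A seed $r$ determines an $S$-bit string $w_i=\sigma_r(i,x_i)$ for each record. An arbitrary randomized algorithm maps $(r,w_1,\dots,w_N)$ to an output $y$. The release $(r,y)$ must be $(\epsilon,\delta)$-private.

**Theorem 4. Hash Length Characterizes Noise-Last Sketches.** Let $0<\alpha<1/2$.

(a) If a noise-last sketch for $k$ has error $\alpha$ on $N$ records, then
$$b_k(5\alpha+2N\delta)=O\big(\epsilon^2N^2\,(NS+\log(N/\alpha))\big).$$

(b) Let $b=b_k(\alpha)$. For some $n=O(b^2/(\epsilon\alpha^3))$ and every $N\ge n$, there is an $\epsilon$-private noise-last sketch with $S=b$ and error $3\alpha$. It is one-pass and mergeable, and stores $O(n(b+\log N))$ bits besides the seed.

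In part (a), the sketch compresses only the records. Privacy forces the *queries* to be compressible too.

Hash length is unchanged by transposing $k$. It also cannot increase when $k$ is composed with a 1-Lipschitz map of $[0,1]$ into itself. A noise-last sketch for $k$ with $\delta\le\alpha/N$ therefore yields purely private sketches for all these kernels, at polynomial cost.

### 3.4 Memory

Theorem 4 assumes that the compression uses public randomness. The next result shows that hidden randomness and extra passes do not remove the cost of privacy. A streaming algorithm here may use public and hidden random tapes free of charge. It releases the public tape and its final memory state.

**Theorem 5. Privacy Costs Exponential Memory.** There is a constant $C$ such that, for every large $d$, some Boolean kernel on $O(d)$-bit records has the following properties at error $1/4$.

(a) It has a non-private one-pass mergeable sketch of $O(\log d+\log N)$ bits.

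(b) For $N\ge C\epsilon^{-1}\log d$, an algorithm that stores the dataset can produce an $\epsilon$-private release of $O(\log d)$ bits besides the seed.

(c) Every $\epsilon$-private algorithm with $L$ passes and $S$ bits of memory has $LNS>d/50$.

For constant $\epsilon$ and $N=\Theta(\log d)$, privacy raises the one-pass memory from $O(\log d)$ to $\Omega(d/\log d)$.

## 4 Applications

**Classification:** A class $\mathcal C$ of $\pm1$-valued classifiers has *margin* $\gamma$ if there are vectors $B_u,v_c$ of norm at most 1 with $c(u)\langle B_u,v_c\rangle\ge\gamma$ for all inputs $u$ and all $c\in\mathcal C$. Daniely and Feldman [18] related margin to non-interactive local learning. Their argument extends to every noise-first sketch.

**Corollary 1.** Let $\mathcal C$ be closed under negation. Suppose that a noise-first sketch of $N$ labeled examples, with $N\delta\le1/8$, yields a classifier with expected misclassification rate at most $1/4$ for every target in $\mathcal C$ and every input distribution. Then $\mathcal C$ has margin $1/(8\epsilon N)$.

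The sign matrix of halfplanes on the grid $\{1,\dots,m\}^2$ has discrepancy $m^{-\Omega(1)}$ [19]. Margin is at most a constant times discrepancy [20]. Hence every such sketch needs $m^{\Omega(1)}/\epsilon$ records to learn a linear classifier in the plane. The exponential mechanism needs only $O(\epsilon^{-1}\log m)$ [21].

**Losses of Linear Models:** Let $\mathcal X=\mathcal Q=\{\pm1\}^d$ and $k(x,q)=\varphi(\langle x,q\rangle/d)$, where $\varphi:[-1,1]\to[0,1]$ is 1-Lipschitz. Define
$$e_\varphi(t)=\inf_p\Big\{\max_{|\rho|\le1}|\varphi(\rho)-p(\rho)|+\frac1t\sum_{j\ge1}|p_j|\Big\},$$
where $p(\rho)=\sum_jp_j\rho^j$ ranges over polynomials.

**Corollary 2.** We have $e_\varphi(t)-d^{-1/2}\le\mathcal E_k(t)\le e_\varphi(t)$. If $e_\varphi(t)=O(t^{-c})$ for some $c>0$, then $\varphi$ is real-analytic on $(-1,1)$. For the hinge $\varphi(\rho)=\max(0,\rho)$, we have $e_\varphi(t)=\Theta(1/\log t)$.

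When $d$ exceeds a large constant times $\log^2(\epsilon N)$, the best $\epsilon$-private noise-first error for the hinge is therefore $\Theta(1/\log(\epsilon N))$, and ordinary RACE attains it.

By contrast, sampling coordinates shows that $b_k(\alpha)\le\lceil\alpha^{-2}\rceil$. Theorem 4(b) then gives a noise-last sketch with error $O((\epsilon N)^{-1/7})$ for each such $\varphi$, in every dimension.

## 5 Discussion

**Choosing a Sketch:** Among noise-first sketches, new features and decoders can save polynomial factors in records, and they may save much more in running time. An exponential saving in records, beyond the factor $\log|\mathcal X|$, requires a different architecture.

**Limitations:** Our results are information-theoretic and worst-case. The hash family depends on the sketch being simulated and need not be efficient to evaluate. We do not claim that the exponents in Theorems 2 and 4 are optimal. We also do not characterize noise-last sketches whose privacy relies on hidden compression randomness, although Theorem 5 applies to the purely private ones.

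## 6 Conclusion

RACE is complete, up to polynomial overhead, for sketches that add data-independent noise to a sum of features. Its restriction to LSH kernels is shared by that whole family. Privatizing after the merge enlarges the class of tractable kernels, and with public seeds the larger class is again described by hashing.

## Broader Impact

A private summary is sometimes published so that the raw data can be deleted. Our results help identify, before deletion, which analyses a summary of a given type cannot guarantee. The lower bounds do not rule out good performance on well-behaved data.

## Appendix

We first prove two lemmas and then treat the results in order. We write $\mathcal D[i\to x]$ for $\mathcal D$ with its $i$th record replaced by $x$.

**Lemma 1.** Let $\mu'$ and $\mu$ be $(\epsilon,\delta)$-close. Take the density with respect to $\mu$ of the absolutely continuous part of $\mu'$, clip it to $[e^{-\epsilon},e^\epsilon]$, and write the result as $1+2\epsilon A$. Then $|A|\le1$, and every $g$ with $|g|\le1$ satisfies
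$$\big|\mathbb E_{\mu'}g-\mathbb E_\mu g-2\epsilon\,\mathbb E_\mu[Ag]\big|\le2\delta.$$

*Proof.* The first claim follows from $e^\epsilon-1\le2\epsilon$. The signed measure $\mu'-(1+2\epsilon A)\mu$ has positive part $(\mu'-e^\epsilon\mu)_+$ and negative part $(e^{-\epsilon}\mu-\mu')_+$. Each has mass at most $\delta$ by closeness. ∎

**Lemma 2. Linearization.** Let $\kappa:\mathcal X\to\mathbb R$ and $F:\mathcal X^N\to\mathbb R$ satisfy $|F(\mathcal D)-N^{-1}\sum_i\kappa(x_i)|\le\alpha$ for all $\mathcal D$. Then there are distributions $\nu_1,\dots,\nu_N$ on datasets such that, for all $x,x_0$,
$$\Big|\kappa(x)-\kappa(x_0)-\sum_{i=1}^N\mathbb E_{\mathcal D\sim\nu_i}\big[F(\mathcal D[i\to x])-F(\mathcal D[i\to x_0])\big]\Big|\le2\alpha.$$

*Proof.* Consider a finite zero-sum game. The maximizer picks $(x,x')$, the minimizer picks datasets $\mathcal D^1,\dots,\mathcal D^N$, and the payoff is
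$$\kappa(x)-\kappa(x')-\sum_i\big(F(\mathcal D^i[i\to x])-F(\mathcal D^i[i\to x'])\big).$$

Take a mixed strategy of the maximizer, with marginals $P$ and $P'$. Let $\mathcal D^i$ have independent entries, drawn from $P$ before position $i$ and from $P'$ elsewhere. The expected sum telescopes to $\mathbb E_{P^N}F-\mathbb E_{P'^N}F$, which is within $2\alpha$ of $\kappa(P)-\kappa(P')$.

By the minimax theorem, one mixed strategy of the minimizer has payoff at most $2\alpha$ against every pair. Let $\nu_i$ be its marginals, and use the pairs $(x,x_0)$ and $(x_0,x)$. ∎

### Simulation

**Proof Sketch:** The sketch can distinguish two distributions only if the hashes of Algorithm 1 do. RACE estimates enough of these hashes to find a distribution that they cannot distinguish from $P$.

*Proof of Theorem 2.* Change the law of the records from $P$ to $P'$ one record at a time, inserting the changed record first. Later insertions cannot increase total variation. Together with Lemma 1, this gives
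$$\mathrm{TV}\big(\mathcal S(P^N),\mathcal S(P'^N)\big)\le N\,\mathrm{TV}\big(\mathcal S(P),\mathcal S(P')\big)\le\epsilon N\|A_P-A_{P'}\|_{L^1(\mu)}+2N\delta,\tag{1}$$
where $A_P=\mathbb E_{x\sim P}A_x$.

In Algorithm 1, $\mathbb E_u\,h(x)=A_x(s)$. By Jensen's inequality,
$$\|A_P-A_{P'}\|_{L^1(\mu)}\le\Delta(P'):=\mathbb E_h|h(P')-h(P)|.$$
It suffices to prove $\mathbb E\,\Delta(\hat P)\le\tau$ for $\tau=\eta/(\epsilon N)$.

Put $R=\lceil32\tau^{-2}\ln|\mathcal X|\rceil$ and $n=\lceil32R/(\epsilon\tau)\rceil$. Let $\hat\Delta(P')=R^{-1}\sum_j|h_j(P')-h_j(P)|$. The choice of $\hat P$ and the triangle inequality give
$$\mathbb E\,\hat\Delta(\hat P)\le\frac2R\sum_j\mathbb E|y_j-h_j(P)|\le\frac2{\sqrt n}+\frac{8R}{\epsilon n}\le\frac\tau2.$$

Let $\zeta_j$ be independent uniform signs. Symmetrization, contraction and Massart's lemma [22, Chapter 26] give
$$\mathbb E\sup_{P'}\big(\Delta(P')-\hat\Delta(P')\big)\le2\,\mathbb E\sup_{P'}\frac1R\sum_j\zeta_jh_j(P')\le2\sqrt{\frac{2\ln|\mathcal X|}{R}}\le\frac\tau2.$$
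Here we used that the middle supremum is attained at a point mass. Adding the two bounds completes the proof. ∎

### Utility

**Proof Sketch:** Lemma 2 expresses the kernel through the effect of one record on the expected answer. Lemma 1 writes this effect as an inner product of a likelihood ratio with the decoder's error. Privacy bounds the first factor and accuracy bounds the second.

*Proof of Theorem 3(a).* Fix $q$. Apply Lemma 2 with $\kappa=k(\cdot,q)$ and $F(\mathcal D)=\mathbb E\hat f(q)$ to obtain distributions $\nu_{q,i}$.

Given a state $s$, draw a uniform $i$ and then $\mathcal D\sim\nu_{q,i}$. Insert all records of $\mathcal D$ except the $i$th into $s$, and decode. Let $G_q(s)$ be the expectation of $\hat f(q)-f_{\mathcal D[i\to x_0]}(q)$ in this experiment. Then $|G_q|\le1$.

When $s\sim\mu$, the experiment runs the sketch on $\mathcal D[i\to x_0]$. Accuracy and Jensen's inequality therefore give $\|G_q\|_{L^2(\mu)}\le\alpha$.

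By order invariance, the sum in Lemma 2 equals $N(\mathbb E_{\mathcal S(x)}G_q-\mathbb E_\mu G_q)$. Lemma 1 now yields
$$\big|k(x,q)-k(x_0,q)-2\epsilon N\langle A_x,G_q\rangle_{L^2(\mu)}\big|\le2\alpha+2N\delta.$$

The vector $A_x$ does not depend on $q$ and has norm at most 1. By Theorem 1, the inner product term is a hash correlation with scale $\Gamma\le4\epsilon N\alpha$. Taking $c(q)=k(x_0,q)$ proves the claim. ∎

*Proof of Theorem 3(b).* Take an optimal family, offset and scale in Definition 2. Use $t=\epsilon N$ for the first two bounds and $t=\sqrt{\epsilon N}$ for the third. Answer with
$$c(q)+\frac\Gamma R\sum_jh'_j(q)\,y_j.$$
The bias is at most the first term in Definition 2. The hashes contribute variance at most $\Gamma^2/R$. It remains to bound the noise.

*Laplace noise.* Take $R=\lceil\epsilon N\rceil$. The total variance is at most $\Gamma^2\big(1/R+16R/(\epsilon N)^2\big)\le33\Gamma^2/(\epsilon N)$. This gives the third bound.

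*Gaussian noise.* Take $R=\lceil(\epsilon N)^2\rceil$. The counters have $\ell_2$-sensitivity $\sqrt{2R}$. The Gaussian mechanism [7] contributes variance $O(\Gamma^2\log(1/\delta)/(\epsilon N)^2)$. This gives the first bound.

*Mixed noise.* For the second bound we add rare Laplace perturbations of the input counts to the Gaussian noise. A factor $\sqrt{\log|\mathcal X|}$ also appears in Nikolov's average-error bounds [23], and Zou [24] uses Laplace input perturbation for pure privacy.

Keep the same $R$. Let $v_x\in\{0,1\}^{2R}$ be the counter pattern of $x$, which has norm $\sqrt R$. Put $p=1/|\mathcal X|$, $T=4+\sqrt{2\ln|\mathcal X|}$ and $\sigma=2T/\epsilon$. Add the noise
$$\sigma\sqrt R\,g+\sigma\sum_{x\in\mathcal X}\xi_xv_x.$$
Here $g$ is a standard Gaussian vector. Each $\xi_x$ is independently $\mathrm{Lap}(1)$ with probability $p$, and zero otherwise. This noise contributes variance at most $4\sigma^2\Gamma^2/N^2$ to an answer, as required.

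For privacy, fix the hashes and a record $x$. Condition on the other $\xi_{x'}$ and on the part of $g$ orthogonal to $v_x$. The remaining noise is $\sigma Wv_x$, where $W$ has density $w=(1-p)\gamma+pm$. Here $\gamma$ is the standard Gaussian density and $m$ is its convolution with $\mathrm{Lap}(1)$.

We have $|m'|\le m$, and Jensen's inequality gives $m(z)\ge\frac12e^{-|z|-1}$. For $|z|\le T$ we have $|\gamma'(z)|\le T\gamma(z)$. For $|z|>T$ we have $z^2/2-2|z|\ge\ln(1/p)$, so
$$|\gamma'(z)|\le\tfrac12e^{|z|-1-z^2/2}\le p\,m(z).$$
Thus $|w'|\le Tw$ everywhere. A shift by $\pm v_x$ changes probabilities by a factor of at most $e^{T/\sigma}=e^{\epsilon/2}$. Replacing a record consists of two such shifts. ∎

### Merging Before the Noise

**Proof Sketch:** The hash of a query describes an imaginary run of the sketch and the error made in that run. The table reweights this error by the likelihood ratio for inserting the real record.

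*Proof of Theorem 4(a).* Fix $x_0$ and obtain $\nu_{q,i}$ from Lemma 2 as above. Include any coins of the decoder in $y$. In one trial, the shared randomness contains $r$, a uniform index $i$, and independent coins for all the draws below.

- The query side draws $\mathcal D\sim\nu_{q,i}$ and computes the strings $w=(w_1,\dots,w_N)$ of $\mathcal D[i\to x_0]$. It generates $y$ from $(r,w)$ and computes $g=\hat f(q)-f_{\mathcal D[i\to x_0]}(q)$. Its hash is $(w,\tilde g)$, where $\tilde g$ is $g$ rounded toward zero to a multiple of $\alpha/(2N)$.
- The hash of the record $x$ is $\sigma_r(i,x)$.
- The table regenerates $y$ from $(r,w)$ and the shared coins. It forms $w'$ by replacing $w_i$ with $\sigma_r(i,x)$. It computes the clipped likelihood ratio $1+2\epsilon A$ of the output $y$ under $(r,w')$ relative to $(r,w)$. It returns $Y=2\epsilon NA\tilde g$.

The seed has the same law on all datasets. For fixed $i$ and $\mathcal D$, the value $A$ is therefore the function of Lemma 1 for the releases on $\mathcal D[i\to x]$ and $\mathcal D[i\to x_0]$. Rounding changes $Y$ by at most $\alpha$. Lemmas 1 and 2 give
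$$\big|\mathbb EY-(k(x,q)-k(x_0,q))\big|\le3\alpha+2N\delta.$$
Accuracy gives $\mathbb EY^2\le(2\epsilon N\alpha)^2$.

The average of $\lceil(2\epsilon N)^2\rceil$ independent trials has standard deviation at most $\alpha$. The query side also sends $k(x_0,q)$ to within $\alpha$. The table adds it to the average and clips to $[0,1]$.

The root mean square error is at most $5\alpha+2N\delta$. Each trial uses $NS+O(\log(N/\alpha))$ bits. ∎

*Proof of Theorem 4(b).* The seed contains $(h,h',G)$ and a uniformly random ordering of the record identifiers. Keep the identifiers and hashes of the first $n$ records in that order. This summary can be updated and merged.

For a fixed seed, the columns of $G$ are $2^b$ queries with values in $[0,1]$ on a universe of size $2^b$. We apply the $\epsilon$-private mechanism of Blum, Ligett and Roth to the stored hashes ([25]; see [7, Section 4.1]). With probability $1-\beta$, it answers all these queries with error
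$$O\Big(\big((b^2+\log(1/\beta))/(\epsilon n)\big)^{1/3}\Big).$$
Take $\beta=\alpha^2$, and choose $n=O(b^2/(\epsilon\alpha^3))$ so that this error is at most $\alpha$ and $n\ge\alpha^{-2}$.

Answer $q$ using column $h'(q)$. Hashing, sampling and the mechanism have root mean square errors at most $\alpha$, $\alpha/2$ and $\sqrt2\alpha$. Their sum is less than $3\alpha$. ∎

### Memory

**Proof Sketch:** A private algorithm behaves almost identically on most randomly chosen data distributions. This fact can be expressed through combinatorial rectangles. With small memory, it therefore transfers to any pseudorandom family of distributions, including one that the algorithm must tell apart.

*Proof of Theorem 5.* Put $t=d^3$, $\Sigma=\{0,1\}^d$ and $\mathcal X=\{1,\dots,t\}\times\Sigma$. For $q\in\Sigma^t$, let $k((j,a),q)=1$ if $q_j=a$, and 0 otherwise. Let $\mathcal Q$ consist of $M=\lceil2^{5d/4}\rceil$ independent uniform elements of $\Sigma^t$. We need two properties.

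1. Any two queries agree in at most two coordinates.
2. For every rectangle $B_1\times\dots\times B_t$, its fraction of $\mathcal Q$ is within $2^{-d/10}$ of its fraction of $\Sigma^t$.

The first fails with probability at most $M^2t^32^{-3d}$. By Hoeffding's inequality, the second fails with probability at most $2\cdot2^{t2^d}\exp(-2M2^{-d/5})$. Both tend to zero, so we fix a family with both properties. Below, $o(1)$ refers to $d\to\infty$.

*Part (a).* Sample 16 records independently with replacement, using random priorities. For each sampled $(j,a)$, store its identifier, $j$ and $h(a)$, with a fresh public random function $h:\Sigma\to\{\pm1\}$. The product $h(a)h(q_j)$ has mean $f_{\mathcal D}(q)$ and variance at most 1. Return the average.

*Part (b).* Let $\beta=1/400$ and $W=10^4$. Draw public random hashes $H:\Sigma\to\{1,\dots,W\}$ and $H':\mathcal Q\to\{1,\dots,W\}$. Use the Laplace mechanism with budget $\epsilon/3$ in each of three steps.

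1. Estimate the frequency of every index $j$. Let $I$ contain the indices with estimate at least $\beta/2$, keeping at most $4/\beta$ of them.
2. For $j\in I$, estimate the frequency of each pair $(j,H(a))$.
3. Let $f^\circ(q)$ be the contribution to $f_{\mathcal D}(q)$ from indices outside $I$. For each bucket $w$, estimate $m_w=\max\{f^\circ(q):H'(q)=w\}$, with $m_w=0$ for an empty bucket. Given $I$, each $m_w$ has sensitivity $1/N$.

Release $I$ and the $O(1)$ estimates from steps 2 and 3, clipped to $[0,1]$ and rounded to $O(\log d)$ bits. To answer $q$, add the estimates for the pairs $(j,H(q_j))$, $j\in I$, to the estimate of $m_{H'(q)}$. Noise and rounding in these estimates contribute error $o(1)$. Collisions in step 2 cause an overcount in $[0,1]$ with mean at most $1/W$.

For large $C$, all estimates in step 1 are within $\beta/4$ with probability $1-o(1)$. Then every index outside $I$ has frequency at most $\beta$.

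On this event, fewer than 20 queries have $f^\circ>1/10$. Otherwise, by property 1, twenty of them would cover a fraction of the records exceeding $2-\binom{20}2\cdot2\beta>1$. With probability at least $1-20/W$, no such query other than $q$ shares the bucket of $q$. In that case $|m_{H'(q)}-f^\circ(q)|\le1/10$.

The total error is at most $W^{-1/2}+(0.01+20/W)^{1/2}+o(1)<1/4$.

*Part (c).* Suppose $B=LNS\le d/50$. Fix the public tape. Pure privacy holds conditionally on almost every tape.

For $a\in\Sigma^t$, let $P_a$ be uniform on the records $(j,a_j)$. Let $p_a(y)$ be the probability of final state $y$ on $N$ independent records from $P_a$. Let $\bar p$ be the average of $p_a$ over uniform $a$, and define
$$V(a)=\sum_{y\in\{0,1\}^S}\frac{(p_a(y)-\bar p(y))^2}{\bar p(y)+2^{-S}}.$$
Cauchy–Schwarz gives $\|p_a-\bar p\|_1^2\le2V(a)$.

We first bound $V$ for uniform $a$. Changing one coordinate moves $P_a$ by at most $1/t$ in total variation. With the other records fixed, the probability of $y$ varies by a factor of at most $e^\epsilon$ as one record varies. Changing the law of that record thus changes the probability by a factor of at most $1+(e^\epsilon-1)/t$.

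Over all $N$ records, $p_a(y)$ changes by a factor of at most $e^\lambda$, where $\lambda=2\epsilon N/t$. The Efron–Stein inequality gives
$$\operatorname{Var}_a p_a(y)\le\theta\,\mathbb E_a\,p_a(y)^2,\qquad\theta=\tfrac t2(e^\lambda-1)^2=O(1/d).$$
Hence $\operatorname{Var}_a p_a(y)\le2\theta\,\bar p(y)^2$ for large $d$, and $\mathbb E_aV(a)\le2\theta$.

Next we pass from uniform $a$ to $\mathcal Q$. Fix the sampled indices and the hidden tape. There are at most $2^B$ sequences of memory states, and the vectors $a$ that produce a given sequence form a rectangle. So $p_a(y)$ is a nonnegative combination of rectangle indicators with total weight at most $2^B$.

Rectangles are closed under intersection. Therefore $V$ is a signed combination of rectangle indicators with total absolute weight at most $2^{2S}(2^B+1)^2\le2^{4B+2}$. Property 2 gives
$$\mathbb E_{q\in\mathcal Q}V(q)\le2\theta+2^{4B+2-d/10}=o(1).$$

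Thus $\mathbb E\|p_q-p_{q'}\|_1=o(1)$ for independent uniform $q,q'\in\mathcal Q$, uniformly in the public tape. Now average over that tape. The expected answer to $q$ is at least $3/4$ on data from $P_q$. By property 1, it is at most $1/4+2/t+1/M$ on data from $P_{q'}$. This is a contradiction. ∎

### Applications

*Proof of Corollary 1.* Fix $c\in\mathcal C$ and a distribution of inputs $u$. Let $P$ and $P'$ be the laws of $(u,c(u))$ and $(u,-c(u))$. The learned classifier has expected agreement with $c$ at least $3/4$ under $P$ and at most $1/4$ under $P'$. The two sketch laws are therefore at total variation distance at least $1/2$.

By (1), $\|A_P-A_{P'}\|_{L^1(\mu)}\ge1/(4\epsilon N)$. Put $B_u=(A_{(u,1)}-A_{(u,-1)})/2$. Then $|B_u|\le1$ and $A_P-A_{P'}=2\,\mathbb E_u[c(u)B_u]$.

Since the input distribution was arbitrary, every point in the convex hull of the vectors $c(u)B_u$ has $L^2(\mu)$ norm at least $1/(8\epsilon N)$. The point $v$ of least norm satisfies $\langle c(u)B_u,v\rangle\ge\|v\|^2$ for all $u$. Take $v_c=v/\|v\|$. ∎

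*Proof of Corollary 2.* Given a nonconstant polynomial $p$, put $\Gamma=\sum_{j\ge1}|p_j|$. Choose a degree $j\ge1$ with probability $|p_j|/\Gamma$, and then $j$ independent uniform coordinates. Let $h(x)$ be the product of these coordinates of $x$. Let $h'(q)$ be their product in $q$, times $\operatorname{sign}(p_j)$. Then
$$p_0+\Gamma\,\mathbb E[h(x)h'(q)]=p(\langle x,q\rangle/d).$$
For constant $p$, take $\Gamma=0$. This proves $\mathcal E_k\le e_\varphi$.

Conversely, take a representation as in Definition 2. Average it over uniform $x,q$ whose coordinate pairs are independent with correlation $\rho$. The average of $k$ is within $d^{-1/2}$ of $\varphi(\rho)$, and the offset averages to a constant. For fixed hashes, Fourier expansion gives
$$\mathbb E[h(x)h'(q)]=\sum_{J\subseteq\{1,\dots,d\}}\hat h(J)\,\hat h'(J)\,\rho^{|J|}.$$
The absolute values of the coefficients sum to at most 1, by Cauchy–Schwarz and Parseval. Hence $e_\varphi\le\mathcal E_k+d^{-1/2}$.

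We use three classical facts about polynomial approximation [26]:

- The best degree-$n$ error for $|\rho|$ on a fixed interval $[-a,a]$ is $\Theta(1/n)$.
- If the best error decays geometrically on an interval, the function is analytic there.
- A degree-$n$ polynomial bounded by 1 on $[-1,1]$ has absolute coefficient sum $O(3^n)$.

Since $e_\varphi(t)\le1/2$, it suffices to consider polynomials with $\sum_{j\ge1}|p_j|\le t$. Fix $0<a<1$. Truncating such a polynomial at degree $n=\lceil2\ln t/\ln(1/a)\rceil$ changes it by at most $1/t$ on $[-a,a]$. So the best degree-$n$ error for $\varphi$ on that interval is at most $e_\varphi(t)+1/t$.

The second fact now gives the claim about analyticity. The first gives $e_\varphi(t)=\Omega(1/\log t)$ for the hinge $(\rho+|\rho|)/2$. For the matching upper bound, use its best approximation of degree $\lceil\frac12\log_3t\rceil$ and the third fact. ∎
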